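# The error of the exponential mechanism on integer partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exponential mechanism of Blocki, Datta and Bonneau for releasing an integer partition with $\varepsilon$-differential privacy, $0<\varepsilon\le1$. A variational formula gives its expected $L_1$-error on every input, up to constant factors and an arbitrarily small fixed relative change in one parameter. The worst-case error on partitions of $N\ge\varepsilon^{-2}$ is $\Theta(\sqrt N/\varepsilon)$, so the conjectured bound $O(\sqrt{N/\varepsilon})$ fails by a polynomial factor. That bound does hold if $N\ge C\varepsilon^{-6}$ users choose their records independently, none choosing any record with probability above $1/2$, and no private mechanism achieves a better order on all such populations. Finally, on i.i.d. samples from any distribution with no atom above $1/2$, a reweighted exponential mechanism matches the best private mechanism that knows the distribution, up to a constant factor and an additive $O(\varepsilon^{-6}\log N)$.

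*Keywords:* Differential privacy, Integer partitions, Exponential mechanism, Log-concavity

## 1. Introduction

A password frequency list records how many users chose the most popular password, the second most popular one, and so on. Like the degree sequence of a graph, it is an integer partition. Blocki, Datta and Bonneau [1] proposed to release such lists with differential privacy [2] by the exponential mechanism [3], and used an approximate implementation to publish the list of 70 million Yahoo! users. They proved the error bound $O(\sqrt N/\varepsilon)$ for partitions of a large integer $N$. In their experiments, however, the error grew only like $1/\sqrt\varepsilon$. Blocki [4] conjectured that the bound can be improved to $O(\sqrt{N/\varepsilon})$ for large $N$, and Aldà and Simon [5] showed that no mechanism can do better.

Later work settled the minimax risk. For small $\varepsilon$ and large $N$ it is $\Theta(\sqrt{N\log(1/\varepsilon)/\varepsilon})$, by a different mechanism of Suresh [6] and a lower bound of Manurangsi [7]. This refutes the conjecture by a logarithmic factor. It leaves a polynomial gap for the mechanism that was actually used, and it does not explain the experiments.

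In this work, we determine the error of that mechanism on every input, up to constant factors and a small change in one parameter (Theorem 1). The error has two sources. The mean output cannot bend sharply, and the output fluctuates around its mean by an explicit amount that depends on the local slope. Our analysis has three consequences, all for $\varepsilon\le1$.

First, the worst-case error is $\Theta(\sqrt N/\varepsilon+\varepsilon^{-2})$, so the original analysis is tight. On a sufficiently large Zipf list with exponent $s$, the error scales as $\varepsilon^{-\max(s,1)/(1+s)}$, which is close to the observed behaviour when $s$ is close to $1$ (Theorem 2).

Second, Blocki's conjecture is true when users choose independently, each with at least one bit of min-entropy, and $N\ge C\varepsilon^{-6}$. Their distributions need not agree. On this class of populations the optimal risk is $\Theta(\sqrt{N/\varepsilon})$, the order in [5], and the exponential mechanism attains it. The upper bound also covers degree sequences of random graphs with independent edges of probability at most $1/2$ (Theorem 3).

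Third, for each distribution with no atom above $1/2$, we give a formula for the optimal risk on i.i.d. samples. A single reweighted exponential mechanism attains it without knowing the distribution. Both statements hold up to a constant factor and an additive $O(\varepsilon^{-6}\log N)$ (Theorem 4). Optimality against many priors at once goes back to Ghosh, Roughgarden and Sundararajan [8], for a single count. For partitions, Hay et al. [9] gave an input-dependent upper bound on the squared error of another mechanism.

Several ingredients come from probability theory. Independent geometric multiplicities are Fristedt's device [10], and the exponent $1/3$ in our formula is familiar from random walks in a linear potential [11]. The lower bound in Theorem 1 uses the jump rates of the symmetric inclusion process [12]. The upper bound combines a discrete Prékopa–Leindler inequality [13] with a link between small-ball probabilities and quantization, in the spirit of [14]. The lower bound for arbitrary mechanisms is an Assouad-type argument, as in [5], with a resampling step in place of a hypercube.

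## 2. Partitions, exponential mechanisms, shapes

Throughout, $0<\varepsilon\le1$ and $\beta=\varepsilon/2$. Logarithms are natural. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise.

*Databases.* A database is a histogram $x$ of finite size over a countable universe of records. Sorting it gives a partition $f(x)$, and sorting does not increase $L_1$-distances. A mechanism $\mathcal M$ maps databases to random partitions of arbitrary size. It is *$\varepsilon$-differentially private* if $\Pr[\mathcal M(x)=g]\le e^{\varepsilon\|x-x'\|_1}\Pr[\mathcal M(x')=g]$ for all $x,x',g$.

*Partitions by levels.* For a partition $f$ and a *level* $t\ge1$, let $m_t$ be the number of parts equal to $t$, and let $F_t=\sum_{u\ge t}m_u$ be the *tail count*. For a partition $g$ we write $n_t$ and $G_t$. The sequence $(F_t)$ is the conjugate of $f$, and
$$\|f-g\|_1=\sum_{t\ge1}|F_t-G_t|.$$
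The union $f\cup f'$ is obtained by adding multiplicities.

**Definition 1.** Let $\kappa\ge1$ be an integer. On a database with partition $f$, the mechanism $\mathcal E_\kappa$ outputs $g$ with probability proportional to
$$w(g)\,e^{-\beta\|f-g\|_1},\qquad w(g)=\prod_{t\ge1}\binom{n_t+\kappa-1}{n_t}.$$
Its expected error $\mathbb E\|f-g\|_1$ is denoted by $\mathrm{err}_\kappa(f)$.

The normalizing sum is finite because $\sum_gw(g)e^{-\beta\|g\|_1}=\prod_t(1-e^{-\beta t})^{-\kappa}$. Each $\mathcal E_\kappa$ is $\varepsilon$-differentially private [3]. The mechanism of [1] is $\mathcal E_1$. We need $\kappa>1$ only for Theorem 4, and no hidden constant depends on $\kappa$.

*Shapes as fractional partitions.* A *shape* is a non-negative sequence $r=(r_t)_{t\ge1}$ with $\sum_ttr_t<\infty$. We write $R_t=\sum_{u\ge t}r_u$ and $r(B)=\sum_{t\in B}r_t$, and likewise $A_t$ and $a(B)$ for a shape $a$. Put
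$$\theta(y)=\log\Big(1+\frac\kappa y\Big),\qquad v(y)=y\Big(1+\frac y\kappa\Big),\qquad \varphi(y)=\min\Big\{\frac y\beta,\Big(\frac{v(y)}\beta\Big)^{1/3},\frac1\beta\Big\}.$$

**Definition 2.** A positive shape $r$ is *$\gamma$-smooth* if $|\theta(r_{t+1})-\theta(r_t)|\le\gamma$ for all $t$. It is *$\gamma$-admissible* if also $\theta(r_1)\le\gamma$. For any shape $a$, let
$$\mathrm{cost}(f;r,a)=\sum_{t\ge1}\Big(|F_t-A_t|+\varphi(r_t)+\frac{(a_t-r_t)^2}{\beta r_t}\Big).$$

**Lemma 1.**

1. A positive shape with $|\log r_{t+1}-\log r_t|\le\gamma$ for all $t$ is $\gamma$-smooth.
2. A sum of two $\gamma$-smooth shapes is $\gamma$-smooth. It is $\gamma$-admissible if one summand is.
3. $\varphi$ is subadditive, and $\mathrm{cost}(f\cup f';r+r',a+a')\le\mathrm{cost}(f;r,a)+\mathrm{cost}(f';r',a')$.

**Proof.** Part 1 holds because $|d\theta/d\log y|\le1$. The inequality $\theta(y')\le\theta(y)+\gamma$ is equivalent to $y'\ge y/(e^\gamma+(e^\gamma-1)y/\kappa)$. The right side is subadditive in $y$, and $\theta$ is decreasing, which gives part 2. Part 3 holds because $\varphi(y)/y$ is non-increasing and $(a-r)^2/r$ is convex and homogeneous of degree one. ∎

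*Blocks.* Let $r$ be $\beta$-smooth. We cut the levels into *blocks* $B_j=[t_j,t_{j+1})$ by
$$t_0=1,\qquad h_j=\lceil\varphi(r_{t_j})\rceil,\qquad \ell_j=\lceil1/(8\beta h_j)\rceil,\qquad t_{j+1}=t_j+\ell_j.$$
Thus $\ell_jh_j\asymp1/\beta$. A block is *thin* if $h_j=h_{j+1}=1$, and *thick* otherwise. A level is *saturated* if $\beta^2v(r_t)>1$. In that case $\varphi(r_t)=1/\beta$.

**Lemma 2.**

1. $\varphi(r_t)\asymp\varphi(r_{t_j})$ for $t_j\le t\le t_{j+1}$. In particular $h_{j+1}\asymp h_j$.
2. Every saturated level is a thick block by itself. On every other block, $r_t/\kappa\lesssim h_j$ and $\sum_{t\in B_j}v(r_t)\lesssim h_j^2$.
3. $\beta\sum_{t\in B_j}\varphi(r_t)$ is of order $1$ if $B_j$ is thick, and of order $r(B_j)$ if $B_j$ is thin.

**Proof.** Suppose that one of the first two terms attains the minimum defining $\varphi=\varphi(y)$. Then $y=\beta\varphi\le1$ or $v(y)=\beta\varphi^3\le\varphi^2$. In either case
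$$y/\kappa\le\varphi,\qquad y\le v(y)\le2\beta\varphi+\beta\varphi^3.\tag{1}$$
Since $|dy/d\theta|=v(y)$, it follows that $|d\log\varphi/d\theta|\le1+\varphi$ on all three branches. Hence $\log(1+1/\varphi(r_t))$ changes by at most $\beta$ per level.

As $\varphi\le1/\beta$, the values of $\varphi$ at adjacent levels are therefore comparable. As $\beta(\ell_j-1)<1/(8h_j)$, the values on $B_j$ are within a factor $2$ of $\varphi(r_{t_j})$. This proves part 1. If $\ell_j\ge2$, then $\varphi(r_t)\le2h_j<1/\beta$ on $B_j$, so $B_j$ has no saturated level. The remaining claims follow from part 1, (1) and $\ell_jh_j\asymp1/\beta$. ∎

## 3. Some prerequisites from probability

A non-negative sequence $q$ on $\mathbb Z$ is *log-concave* if its support is an interval and $q(k)^2\ge q(k-1)q(k+1)$. Products, convergent convolutions (in particular partial sums) and pointwise limits preserve this property.

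**Lemma 3.** Let $Y$ have a log-concave law on $\mathbb Z$ with variance $\sigma^2$.

1. If $Y\ge0$, then $\mathbb E\binom Yk\le(\mathbb EY)^k$ for all $k\ge1$.
2. $\mathbb E|Y-z|\gtrsim\min\{\sigma,\sigma^2\}$ for every $z$.
3. Every atom of $Y$ has probability $\lesssim1/\sigma$.

**Proof.** The tails of $Y$ are log-concave. If $Y\ge0$, this gives $\Pr[Y\ge i+j]\le\Pr[Y\ge i]\Pr[Y\ge j]$. Part 1 follows from $\mathbb E\binom Yk=\sum_{i_1,\dots,i_k\ge1}\Pr[Y\ge i_1+\dots+i_k]$.

For part 2 we may take $z$ to be an integer median. The tails of $(Y-z)_+$ and $(Y-z)_-$ satisfy the same inequality with an extra factor $2$. Hence $\sigma^2\le\mathbb E|Y-z|+4(\mathbb E|Y-z|)^2$. Part 3 is proved in [15]. ∎

**Lemma 4** (Klartag and Lehec [13]). Let $q_1,\dots,q_4\ge0$ be functions on $\mathbb Z^d$ such that, with coordinatewise rounding,
$$q_1(y)\,q_2(z)\le q_3\big(\lfloor\tfrac{y+z}2\rfloor\big)\,q_4\big(\lceil\tfrac{y+z}2\rceil\big)\quad\text{for all }y,z.$$
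Then $(\sum q_1)(\sum q_2)\le(\sum q_3)(\sum q_4)$.

The case $d=1$ is in [13]. The general case follows by summing over one coordinate at a time.

We also use two standard maximum-entropy bounds for an integer variable $Y$. In general, $H(Y)\le\log(1+\mathbb E|Y|)+O(1)$. If $Y\ge0$ has mean $\alpha$, then $H(Y)\le2\alpha+\alpha\log^+(1/\alpha)$. Finally, a sum of independent Bernoulli variables is log-concave, and its modes are within distance $1$ of its mean [16].

## 4. The error on a given input

For $\kappa=1$, define
$$\Psi_\gamma(f)=\inf_{r\ \gamma\text{-admissible}}\ \sum_{t\ge1}\Big(|F_t-R_t|+\min\Big\{\frac{r_t}\beta,\Big(\frac{r_t(1+r_t)}\beta\Big)^{1/3},\frac1\beta\Big\}\Big).$$

**Theorem 1.** There is a constant $c>0$, and for every $\eta\in(0,1)$ a constant $C_\eta$, such that for every partition $f$ and every $0<\varepsilon\le1$,
$$c\,\Psi_\beta(f)\le\mathrm{err}_1(f)\le C_\eta\,\Psi_{(1-\eta)\beta}(f).$$

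The lower bound follows from Proposition 1 and Jensen's inequality $|F_t-\mathbb EG_t|\le\mathbb E|F_t-G_t|$. The upper bound is the case $a=r$ of Proposition 2.

**Proposition 1.** Let $\kappa=1$, let $g$ be the output of $\mathcal E_1$ on $f$, and let $r_t=\mathbb En_t$. Then $r$ is $\beta$-admissible, and $\mathbb E|G_u-F_u|\gtrsim\varphi(r_u)$ at every level $u$.

**Proof.** *Step 1: monotonicity.* The law $Q$ of $(G_t)$ is proportional to $\prod_te^{-\beta|G_t-F_t|}$ on non-increasing sequences that are eventually zero. It is a Markov chain with
$$\Pr[G_t=y,\ G_{t+1}=z]\propto b_t(y)\,b'_{t+1}(z)\,\mathbf 1[y\ge z].$$
Here $b_1(y)=e^{-\beta|y-F_1|}$ and
$$b_t(y)=e^{-\beta|y-F_t|}\sum_{z\ge y}b_{t-1}(z),\qquad b'_t(y)=e^{-\beta|y-F_t|}\sum_{z\le y}b'_{t+1}(z).$$
These sequences are log-concave by induction. For $b'$, first impose $G_T=0$ and then let $T\to\infty$. So every $G_t$ and every $n_t$ has a log-concave law.

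Let $U(y)=\sum_{z\le y}b'_{t+1}(z)$. Given $G_t=y$, we have $\Pr[G_{t+1}\le z]=\min\{1,U(z)/U(y)\}$ and $\Pr[n_t\ge k]=U(y-k)/U(y)$. Thus both $G_{t+1}$ and $n_t$ increase stochastically with $y$. In the same way, $G_{t-1}$ increases and $n_{t-1}$ decreases stochastically with $y$.

By iteration, every $G_s$ increases stochastically with $G_t$, while $n_s$ decreases for $s<t$. For such $s$, the variables $n_s$ and $n_t$ are independent given $G_t$. Chebyshev's covariance inequality gives
$$\mathrm{Cov}(G_s,G_t)\ge0,\qquad\mathrm{Cov}(n_s^k,n_t^k)\le0\qquad(s\ne t,\ k\ge1).\tag{2}$$

*Step 2: admissibility.* For $t\ge2$, put $c_t=n_{t-1}(1+n_t)$ and $c'_t=n_t(1+n_{t-1})$, so that $c'_t-c_t=n_t-n_{t-1}$. Let $g^t$ be obtained from $g$ by raising one part from $t-1$ to $t$. This increases $G_t$ by one and fixes all other tail counts. Since $c'_t(g^t)=c_t(g)$, for every function $\psi$ of polynomial growth,
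$$\mathbb E[c'_t\,\psi(g)]=\mathbb E\Big[c_t\,\psi(g^t)\frac{Q(g^t)}{Q(g)}\Big],\qquad e^{-\beta}\le\frac{Q(g^t)}{Q(g)}\le e^\beta.\tag{3}$$
With $\psi=1$ and (2) we get
$$r_t-r_{t-1}\le(e^\beta-1)\,\mathbb Ec_t\le(e^\beta-1)\,r_{t-1}(1+r_t).$$
This is $\theta(r_{t-1})\le\theta(r_t)+\beta$. The opposite bound is symmetric. Adding $k$ parts equal to $1$ shows that $\Pr[n_1\ge k]\ge e^{-\beta k}$, whence $\theta(r_1)\le\beta$.

*Step 3: one level.* Fix $u$ and abbreviate
$$y=r_u,\qquad v=y(1+y),\qquad\sigma^2=\mathrm{Var}\,G_u,\qquad\Delta=\mathbb E|G_u-F_u|.$$
By Lemma 3, $\Delta\gtrsim\min\{\sigma,\sigma^2\}$.

Given all other tail counts, $G_u$ ranges over $s+1$ consecutive integers, where $s=n_{u-1}+n_u$ (and $s=\infty$ if $u=1$). Adjacent probabilities differ by a factor of at most $e^\beta$. If $s\ge1$, every atom is therefore at most $2/3$, and also $O(1/\min\{s,1/\beta\})$. Moreover, $c_u\ge\frac s2\min\{n_{u-1},1+n_u\}$ for $u\ge2$. Hence
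$$\Delta\gtrsim\mathbb E\min\{n_u,1/\beta\},\qquad\mathbb Ec_u\gtrsim\mathbb E\big[n_u\min\{n_u,1/\beta\}\big].$$
Lemma 3 and the Paley–Zygmund inequality give $\Pr[n_u\ge\max\{1,y/2\}]\gtrsim y/(1+y)$. Consequently
$$\Delta\gtrsim\min\{y,1/\beta\},\qquad\text{and}\qquad\mathbb Ec_u\gtrsim v\ \text{ if }u\ge2\text{ and }\beta(1+y)\le1.\tag{4}$$

*Step 4: a window of levels.* Let $L=\lfloor c_0/(\beta(1+y+\sigma))\rfloor$ for a small constant $c_0\le1/2$. If $L=0$, then one of $1,y,\sigma$ is $\gtrsim1/\beta$, and Step 3 already gives $\Delta\gtrsim\varphi(y)$. It also does so if $\sigma^2/(1+\sigma)>v/\beta$. We may therefore assume that
$$L\ge1,\qquad\beta\sigma^2/(1+\sigma)\le v.\tag{5}$$
Admissibility gives $\beta u\ge\theta(y)\ge1/(1+y)$, so $u\ge2L$. Smoothness gives $r_t\le2y$ for $|t-u|\le L$.

Let $S=\sum_{|t-u|<L}c_t\le2\sum_{|t-u|\le L}n_t^2$. In this window $\mathbb En_t^2\lesssim v$ and $\mathbb En_t^4\lesssim v+v^2$ by Lemma 3. By (2), $(\mathbb ES^2)^{1/2}\lesssim Lv+\sqrt{Lv}$. The choice of $L$ and (5) then give
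$$\beta\sigma(\mathbb ES^2)^{1/2}\lesssim\sqrt{c_0}\,v.\tag{6}$$

Put $\psi=G_u-\mathbb EG_u$ and $k_t=\mathrm{Cov}(n_t,G_u)$. By (3),
$$k_t-k_{t-1}\ge e^{-\beta}\,\mathbf 1[t=u]\,\mathbb Ec_u-2\beta\,\mathbb E[c_t|\psi|].$$
Sum over $|t-u|\le i$ and use (4), (6) and Cauchy–Schwarz. If $c_0$ is small enough, $k_{u+i}-k_{u-1-i}\gtrsim v$ for all $0\le i<L$. These $L$ differences add up to
$$2\sigma^2-\mathrm{Cov}(G_{u+L},G_u)-\mathrm{Cov}(G_{u-L},G_u),$$
which is at most $2\sigma^2$ by (2). Hence
$$\sigma^2\gtrsim\frac v{\beta(1+y+\sigma)}.$$

If $\sigma\ge1+y$, then $\Delta\gtrsim\sigma\gtrsim(v/\beta)^{1/3}$. Otherwise $\sigma^2\gtrsim y/\beta$, so $\Delta\gtrsim\min\{y/\beta,\sqrt{y/\beta}\}$. This suffices, because $\varphi(y)^4\le(v/\beta)\min\{y,1\}/\beta\le2(y/\beta)^2$. ∎

**Proposition 2.** For every $\kappa\ge1$, every $(1-\eta)\beta$-admissible $r$ and every shape $a$,
$$\mathrm{err}_\kappa(f)\le C_\eta\,\mathrm{cost}(f;r,a).$$

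**Proof.** Write $\Gamma=\beta\,\mathrm{cost}(f;r,a)$, which we may assume finite. Admissibility gives $\varphi(r_1)\gtrsim1/\beta$, so $\Gamma\gtrsim1$. By Lemma 2, $r$ has $O(\Gamma)$ thick blocks. Let
$$\Lambda=\sum_{t\text{ saturated}}\log\big(\beta\sqrt{v(r_t)}\big).$$

*Step 1: change of measure.* Let $\mu$ be the law proportional to $w(g)\exp(-\sum_t\theta(r_t)n_t)$. Under $\mu$, the $n_t$ are independent negative binomial variables. They are log-concave, with mean $r_t$ and variance $v(r_t)$. Put $d=\|f-g\|_1$. Summation by parts and admissibility give
$$\Big|\sum_t\theta(r_t)(n_t-m_t)\Big|\le(1-\eta)\beta d.$$
Define $J(f)=-\log\mathbb E_\mu e^{-2\beta\|f-g\|_1}$. By Jensen's inequality,
$$\frac{\eta\beta}2\,\mathrm{err}_\kappa(f)\le\log\frac{\sum_gw(g)e^{-(1-\eta/2)\beta d}}{\sum_gw(g)e^{-\beta d}}\le\log\mathbb E_\mu e^{-\eta\beta d/2}+J(f).$$

In $e^{-\eta\beta d/2}$, keep only the factors of saturated levels, and integrate out their $n_t$ in increasing order of $t$. By Lemma 3(3), each integration contributes a factor $O(1/(\eta\beta\sqrt{v(r_t)}))$. So the first term on the right is at most $-\Lambda+O_\eta(\Gamma)$. It remains to prove
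$$J(f)\le\Lambda+O(\Gamma).\tag{7}$$

*Step 2: convexity.* For partitions $f,f'$, let $f^-,f^+$ have tail counts $\lfloor(F_t+F'_t)/2\rfloor$ and $\lceil(F_t+F'_t)/2\rceil$. Define $g^\pm$ from $g,g'$ in the same way. The multiplicities of $g^\pm$ at level $t$ are the two roundings of $(n_t+n'_t)/2$, in some order. Hence $\mu(g)\mu(g')\le\mu(g^-)\mu(g^+)$. Also
$$\|f^--g^-\|_1+\|f^+-g^+\|_1=\sum_t|F_t+F'_t-G_t-G'_t|\le\|f-g\|_1+\|f'-g'\|_1.$$
Apply Lemma 4 to partitions with at most $T$ non-zero tail counts and let $T\to\infty$. This yields $J(f^-)+J(f^+)\le J(f)+J(f')$.

Let $\nu$ be defined like $\mu$, with means $a_t$ (so $n_t=0$ if $a_t=0$). Draw $k$ independent partitions from $\nu$. As long as two of them differ by at least $2$ in some tail count, replace them by their rounded midpoints. This preserves the average tail counts and does not increase the average of $J$. The process stops, since the sum of all squared tail counts decreases.

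At the end, the tail counts at each level take at most two consecutive values. As $F_t$ is an integer, the average distance from $f$ then equals the distance of the average from $f$. Since $J$ is $2\beta$-Lipschitz, taking expectations and letting $k\to\infty$ gives
$$J(f)\le\mathbb E_\nu J(g)+2\beta\sum_t|F_t-A_t|.\tag{8}$$

*Step 3: quantization.* Let $g\sim\nu$, and let $Y=(Y_j)$ with $Y_j=\lfloor G_{t_j}/h_j\rfloor$. Let $g'$ be an independent copy of $g$ given $Y$. The Gibbs variational inequality bounds $J(g)$ by $\mathrm{KL}(\nu(\cdot\mid Y)\,\|\,\mu)+2\beta\,\mathbb E[\|g-g'\|_1\mid g]$. Averaging,
$$\mathbb E_\nu J(g)\le\mathrm{KL}(\nu\|\mu)+H(Y)+2\beta\,\mathbb E\|g-g'\|_1.\tag{9}$$

Put $\delta_t=(a_t-r_t)^2/r_t$ and $\chi_j=\sum_{t\in B_j}\delta_t$, so that $\sum_j\chi_j\le\Gamma$. Since $v(y)\ge y$,
$$\mathrm{KL}(\nu\|\mu)=\sum_t\int_{r_t}^{a_t}\frac{a_t-y}{v(y)}\,dy\le\sum_t\Big(a_t\log\frac{a_t}{r_t}-a_t+r_t\Big)\le\sum_t\delta_t\le\Gamma.$$
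We have $a_t\le2r_t+\delta_t$ and $v(a_t)\le2v(r_t)+(1+2r_t/\kappa)\delta_t$. Let $V_j=\sum_{t\in B_j}v(a_t)$ be the variance of the number of parts in $B_j$. By Lemma 2:

- $V_j\lesssim v(r_t)(1+\chi_j)$ if $B_j=\{t\}$ is saturated;
- $V_j\lesssim h_j^2(1+\chi_j)$ otherwise;
- $\sum_{B_j\text{ thin}}a(B_j)\lesssim\Gamma$.

To bound the last term of (9), we predict $G_t$ from $Y$. At a saturated level $t_j$, the prediction $h_jY_j$ has error $O(1/\beta)$. At any other $t\in B_j$, the prediction $h_{j+1}Y_{j+1}+A_t-A_{t_{j+1}}$ has expected error at most
$$h_{j+1}-1+\min\{\sqrt{V_j},\,2a(B_j)\}.$$
The total is $O((1+\chi_j)/\beta)$ on a thick block and $O(a(B_j)/\beta)$ on a thin one. The same predictions serve $g'$, so $\beta\,\mathbb E\|g-g'\|_1\lesssim\Gamma$.

*Step 4: entropy.* Since $\mathbb EY_j\to0$, we have $H(Y)\le\sum_jH(Y_j\mid Y_{j+1})$. On a thick block, $Y_j$ differs from $(h_{j+1}Y_{j+1}+a(B_j))/h_j$ by $O(1+\sqrt{V_j}/h_j)$ in expectation. Its conditional entropy is thus at most $O(1+\chi_j)$, plus $\log(\beta\sqrt{v(r_t)})$ if $B_j=\{t\}$ is saturated. The thick blocks contribute at most $\Lambda+O(\Gamma)$ in total.

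On a thin block, $Y_j-Y_{j+1}$ is non-negative with mean $\alpha=a(B_j)$. Its entropy is at most $2\alpha+\alpha\log^+(1/\alpha)$. Let $\langle y\rangle$ be the distance from $y$ to $\mathbb Z$, and let $s$ be its maximum on $I_j=[A_{t_{j+1}},A_{t_j}]$, an interval of length $\alpha$. From $\alpha\log(s/\alpha)\le s$ we get
$$\alpha\log^+\frac1\alpha\le s+\int_{I_j}\log\frac1{\langle y\rangle}\,dy.$$
For every $t\in B_j$ we have $s\le\alpha+|F_t-A_t|$, and $\ell_j\ge1/(8\beta)$. Hence the terms $s$ add up to $O(\Gamma)$.

The thin blocks form $O(\Gamma)$ maximal runs. Within a run, the $I_j$ join into one interval, and the integral over an interval of length $M$ is $O(M+1)$. So the integrals also add up to $O(\Gamma)$. Thus $H(Y)\le\Lambda+O(\Gamma)$, and (8) and (9) give (7). ∎

## 5. Worst-case inputs and Zipf lists

**Theorem 2.** Let $0<\varepsilon\le1$.

1. The maximum of $\mathrm{err}_1(f)$ over the partitions $f$ of $N$ is $\Theta(\sqrt N/\varepsilon+\varepsilon^{-2})$.
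2. Let $s>0$ and $f_i=\lfloor Zi^{-s}\rfloor$, where $Z$ is sufficiently large in terms of $s$ and $\varepsilon$. Then, with constants depending only on $s$,
$$\mathrm{err}_1(f)\asymp Z^{1/(1+s)}\,\varepsilon^{-\max(s,1)/(1+s)}.$$

From now on $\gamma=\beta/2$. Let $K(f)$ be the infimum of $\mathrm{cost}(f;r,a)$ over all $\gamma$-smooth $r$ and all shapes $a$. By Lemma 1, $K(f\cup f')\le K(f)+K(f')$.

**Lemma 5.**

1. $\mathrm{err}_\kappa(f)\lesssim K(f)+\kappa/\beta^2$.
2. If $f$ has $k$ parts, then $K(f)\lesssim k/\beta$.
3. If no part of $f$ exceeds an integer $T\ge1/\beta$, then $K(f)\lesssim\kappa T/\beta^2$. For $\kappa=1$, moreover, $K(f)\lesssim T/\beta$.

**Proof.** The shape $r^0_t=\kappa/(e^{\gamma t}-1)$ is $\gamma$-admissible, and $\mathrm{cost}(\emptyset;r^0,r^0)\lesssim\kappa/\beta^2$. Adding it to $r$ and $a$ and applying Proposition 2 proves part 1. For a single part $u$, take $a=r$ proportional to $e^{-\gamma|t-u|}$, with total mass $1$. The cost is $O(1/\beta)$, which proves part 2.

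For part 3, take $a_t=m_t$. Let $r_t=m_t+\kappa/\gamma$ for $t\le T$ and $r_t=r^0_{t-T}$ for $t>T$. This shape is $\gamma$-smooth, and the cost is at most $(T+2\sum_t(r_t-m_t))/\beta\lesssim\kappa T/\beta^2$.

If $\kappa=1$, run the mechanism with $\gamma$ in place of $\beta$. It commutes with conjugation, and the conjugate of $f$ has at most $T$ parts. By parts 1 and 2, its error on $f$ is $O(T/\beta)$. By Proposition 1, its mean multiplicities $r$ are $\gamma$-smooth and satisfy $\mathrm{cost}(f;r,r)\lesssim T/\beta$. ∎

**Proof of Theorem 2.** *Part 1.* For the upper bound, split $f$ at $T=\lceil\sqrt N+1/\beta\rceil$. At most $\sqrt N$ parts are larger, and Lemma 5 applies.

For the lower bound, let $r$ be $\beta$-admissible. Then $r_t\ge1/(e^{\beta t}-1)$, so $\sum_{t\ge2}R_t\gtrsim\beta^{-2}$. By Theorem 1, the partition into $N$ ones has error $\gtrsim\beta^{-2}$. With $L=\lceil1/\beta\rceil$, it remains to treat $N\ge3L^2$.

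Let $f$ have $L$ parts of each size $L,2L,\dots,kL$, with $k\ge2$ as large as possible, and fill up with ones. For $2\le j\le k$, consider the window $((j-1)L,(j+1)L]$. Here $F_t$ is constant on each half and drops by $L$ between the halves.

If $r_t\le1/2$ throughout the window, then $R_t-R_{t+L}\le L/2$ for all $t$ in the first half. Otherwise, smoothness gives $r_t\gtrsim1$ throughout, so $R_t$ falls at a rate $\gtrsim1$ where $F_t$ is constant. In both cases the window contributes $\gtrsim L^2$ to $\sum_t|F_t-R_t|$. Each level lies in at most two windows, so $\Psi_\beta(f)\gtrsim kL^2\gtrsim\sqrt N/\beta$.

*Part 2.* We have $F_t=\lfloor(Z/t)^{1/s}\rfloor$. Conjugation replaces $(Z,s)$ by $(Z^{1/s},1/s)$ and preserves the claimed value, so assume $s\ge1$. Let $\tau$ be the claimed value, rounded up. Then $F_\tau\asymp\varepsilon\tau$, so the parts above $\tau$ contribute $O(\tau)$ to $K(f)$.

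For the other parts take
$$a_t=r_t=(Z/t)^{1/s}-(Z/(t+1))^{1/s}\lesssim\varepsilon(\tau/t)^2\qquad(t\le\tau),$$
and let $a_t=0$ and $r_t=r_\tau e^{-\gamma(t-\tau)}$ for $t>\tau$. This $r$ is $\gamma$-smooth: below $\tau$, $\log r_t$ changes by at most $2/t$ per level, and $r_t\ge1/\gamma$ for $t\le2/\gamma+1$ when $Z$ is large. The tail counts are matched to within $1$ for $t\le\tau$, and there
$$\varphi(r_t)\lesssim(\tau/t)^{2/3}+\varepsilon^{-1}\min\{1,(\varepsilon\tau/t)^{4/3}\}.$$
The levels above $\tau$ cost $O(1/\beta)$. The total is $O(\tau)$, and Lemma 5 gives the upper bound.

Conversely, $f$ has $\gtrsim\varepsilon\tau$ parts $u\in[\tau,2\tau]$ at mutual distance more than $2L$. Let $r$ be $\beta$-smooth. If $r_t\le1/(2L)$ on $(u-L,u+L]$, then $R_t-R_{t+L}\le1/2$ while $F_t-F_{t+L}\ge1$, for all $u-L<t\le u$. Otherwise $\varphi(r_t)\gtrsim1$ on this window. Each window therefore contributes $\gtrsim L$, and $\Psi_\beta(f)\gtrsim\tau$. ∎

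## 6. Independent users

**Definition 3.** An *independent population* of size $N\ge2$ is a random database $X=(X_i)$ of one of two kinds:

1. the histogram of $N$ users who choose one record each, independently, where no user chooses any given record with probability above $1/2$;
2. the degree list of a finite random graph whose edges are independent and have probabilities at most $1/2$, where $N$ is the expected sum of the degrees.

We write $\rho_t=\sum_i\Pr[X_i=t]$ for the expected multiplicities, so that $\sum_tt\rho_t=N$. The *risk* of a mechanism $\mathcal M$ is $\mathbb E\|\mathcal M(X)-f(X)\|_1$.

**Theorem 3.** Let $0<\varepsilon\le1$.

1. On every independent population, $\mathcal E_1$ has risk $O(\sqrt{N/\varepsilon}+\varepsilon^{-3}\log N)$. This is $O(\sqrt{N/\varepsilon})$ if $N\ge\varepsilon^{-6}$.
2. There is a constant $C$ such that for every integer $N\ge C\varepsilon^{-6}$, some independent population of $N$ identically distributed users forces risk $\Omega(\sqrt{N/\varepsilon})$ on every $\varepsilon$-differentially private mechanism.

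**Theorem 4.** Let $0<\varepsilon\le1$, and let $X$ consist of $N\ge2$ i.i.d. draws from a distribution $p$ with $\max_ip_i\le1/2$. Let $R^\star(p)$ be the infimum of the risk over all $\varepsilon$-differentially private mechanisms, which may depend on $p$ and $N$. Put
$$\Phi(p)=\sum_{t\ge1}\min\Big\{\frac{\rho_t}\varepsilon,\Big(\frac{\rho_t}\varepsilon\Big)^{1/3},\frac1\varepsilon\Big\}.$$
Then
$$\Phi(p)\lesssim R^\star(p)+\varepsilon^{-3}\log N,$$
while $\mathcal E_\kappa$ with $\kappa=\lceil4/\varepsilon^2\rceil$ has risk $O(\Phi(p)+\varepsilon^{-6}\log N)$.

Let $\lambda_i=\mathbb EX_i$ and $T=\lceil C_0\beta^{-2}\log N\rceil$ for a large constant $C_0$. Call a record *heavy* if $\lambda_i\ge T$, and *light* otherwise. If there is no heavy record, the steps below that concern heavy records are omitted.

**Lemma 6.** Every independent population has the following properties.

1. For any sets $S_i$ of levels, $M=\sum_i\mathbf 1[X_i\in S_i]$ satisfies $\mathrm{Var}\,M\le2\,\mathbb EM$.
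2. The expected number of light records with $X_i>6T$ is at most $1$. So is the expected number of heavy records with $|X_i-\lambda_i|\ge\beta\lambda_i/16$.
3. There is a $\gamma$-smooth shape $r$ such that the differences $r_t-\sum_{i\text{ heavy}}\Pr[X_i=t]$ are non-negative and sum to at most $1$.

**Proof.** Part 1 is an inequality of the type studied in [17]. Write $X_i=\sum_k\xi_{ki}$, where $\xi_{ki}$ indicates that user or edge $k$ contributes to $i$. Let $e_{ki}$ be $\xi_{ki}$ standardized, or $0$ if it is constant. For fixed $k$, the Gram matrix of $(e_{ki})_i$ has norm at most $2$. For an edge, at most two of these vectors are non-zero. For a user,
$$\mathrm{Var}\sum_iz_i\xi_{ki}\le\sum_iz_i^2\,\mathbb E\xi_{ki}\le2\sum_iz_i^2\,\mathrm{Var}\,\xi_{ki}.$$

Expand $\mathbf 1[X_i\in S_i]$ in the products $\prod_{k\in U}e_{ki}$. Products with different sets $U$ are orthogonal. For fixed $U\ne\emptyset$, their Gram matrix is an entrywise product of the matrices above, whose diagonal entries are at most $1$. By Schur's product theorem its norm is at most $2$. Hence $\mathrm{Var}\,M\le2\sum_i\mathrm{Var}\,\mathbf 1[X_i\in S_i]\le2\,\mathbb EM$.

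For part 2, a light record has $\Pr[X_i\ge6T]\le\lambda_i^{6T}/(6T)!\le\lambda_i2^{-6T}$. There are at most $N/T$ heavy records. By Chernoff's bound, each deviates as stated with probability at most $N^{-3}$.

For part 3, let $q$ be the law of a heavy count with mean $\lambda$, and put $\tilde q(t)=\max_uq(u)e^{-\gamma|t-u|}$. Let $u_\pm$ be a mode of $q(t)e^{\pm\gamma t}$. By log-concavity, $\tilde q=q$ on $[u_-,u_+]$, and $\tilde q$ decays at rate $\gamma$ outside.

The two tilted laws are again laws of sums of independent Bernoulli variables. Since the original parameters are at most $1/2$, tilting moves the mean by at least $\gamma\lambda/4$. Thus $|u_\pm-\lambda|\ge\gamma\lambda/4-1\ge\beta\lambda/16$, and $\sum_t(\tilde q(t)-q(t))\le2N^{-3}/\gamma$. Let $r$ be the sum of the $\tilde q$ over all heavy records, and apply Lemma 1. ∎

**Proposition 3.** On every independent population, the risk of $\mathcal E_\kappa$ is $O(\sum_t\varphi(\rho_t)+\kappa T/\beta^2)$. For $\kappa=1$ it is $O(\sum_t\varphi(\rho_t)+T/\beta)$.

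**Proof.** Take $r$ from Lemma 6, with its blocks, and put $W=\sum_t\varphi(r_t)\le\sum_t\varphi(\rho_t)+1/\beta$. We split $f(X)$ into three pieces and bound $\mathbb EK$ for each.

By Lemmas 5 and 6, the light records contribute $O(\kappa T/\beta^2)$, or $O(T/\beta)$ if $\kappa=1$.

The expected number of heavy counts in thin blocks is at most $\sum_{B\text{ thin}}r(B)\lesssim\beta W$. They contribute $O(W)$ by Lemma 5(2).

Let $f'$ consist of the heavy counts in thick blocks. Write $M(S)$ for the number of heavy counts in a set $S$ of levels. Lemma 6 gives $\mathbb E(M(S)-r(S))^2\le3r(S)$. Put $a_t=r_tM(B)/r(B)$ on each thick block $B$, and $a_t=0$ on thin blocks. Then $\sum_{t\in B}(a_t-r_t)^2/r_t$ has expectation at most $3$ on a thick block, and equals $r(B)$ on a thin one.

The tail counts of $f'$ and $a$ agree on thin blocks and at the first level of every block. At any other level $t\in B_j$, Lemma 2 gives $\mathbb E|F'_t-A_t|\lesssim\sqrt{r(B_j)}\lesssim h_j$. This adds $O(1/\beta)$ per thick block, and there are $O(\beta W)$ thick blocks. So $\mathbb EK(f')\lesssim W$, and Lemma 5(1) completes the proof. ∎

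**Proof of Theorem 4.** Let $\kappa=\lceil\beta^{-2}\rceil$. Then $\varphi(y)\asymp\min\{y/\varepsilon,(y/\varepsilon)^{1/3},1/\varepsilon\}$, so Proposition 3 gives the upper bound.

For the lower bound, let $\mathcal M$ be $\varepsilon$-differentially private with risk $R$. Take $r$ from Lemma 6, with its blocks. By that lemma, $\sum_t\varphi(\rho_t)\le\sum_t\varphi(r_t)+O(T/\beta)$. It therefore suffices to show that
$$\sum_t\varphi(r_t)\lesssim R+1/\beta.\tag{10}$$

*Step 1: relaxing the sample size.* Let $\pi$ be the law of independent Poisson counts with means $\lambda_i$, reweighted by $e^{-2\varepsilon|N'-N|}$, where $N'$ is their total. Given $N'$, the database is an i.i.d. sample of that size. Since $N^n/n!$ does not increase as $n$ moves away from $N$, we have $\pi(|N'-N|>k)\le e^{-2\varepsilon k}$ for integers $k\ge0$.

Couple the two samples by adding or deleting $k=|N'-N|$ users. By privacy, the risk under $\pi$ is at most
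$$\mathbb E[e^{\varepsilon k}R+k]\lesssim R+1/\beta.$$

*Step 2: enough records in a block.* Put $I_j=[t_j,t_{j+1}]$. Call a heavy record *eligible* for $j$ if $|t-\lambda_i|\le\beta\lambda_i/8$ for all $t\in I_j$. If a heavy record is ineligible and $X_i\in B_j$, then $|X_i-\lambda_i|\ge\beta\lambda_i/16$.

Discard the blocks in which the expected number of eligible counts, with $N$ users, is below $r(B_j)/2$. By Lemma 6 their total $r$-mass is at most $4$, so they contribute $O(1/\beta)$ to (10).

Fix a remaining block. Let $i$ be eligible, $t\in I_j$ and $|n-N|\le1/\beta$. The ratio of the probabilities of $X_i=t$ with $n$ and with $n-1$ users is $1+(t-np_i)/(n-t)$. It lies within $\beta/2$ of $1$, because $p_i\le1/2$ and $N\ge T$. So whenever $|N'-N|\le1/\beta$, the expected number of eligible counts in $I_j$ is $\gtrsim r(B_j)$.

Let $s=\lceil c_1\min\{r(B_j),h_j^2\}\rceil$ for a small constant $c_1$. By Lemma 6(1) and the Paley–Zygmund inequality, at least $s$ eligible counts lie in $I_j$ with $\pi$-probability
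$$\gtrsim\min\{1,r(B_j)\}\gtrsim\beta\sum_{t\in B_j}\varphi(r_t).\tag{11}$$
Our choice of $\kappa$ gives $y\ge\beta\varphi(y)^3/2$, so $r(B_j)\gtrsim h_j^2$ on thick blocks. Thus $s\asymp h_j^2$ on every block, and $\ell_j\sqrt s\asymp1/\beta$.

*Step 3: resampling.* Let $x\sim\pi$ belong to the event in (11). In a fixed enumeration of the universe, select the first $s$ eligible records with counts in $I_j$. Order them by their counts, breaking ties at random. Draw $s$ independent uniform elements of $I_j$, and assign them to these records in the same order. Call the new database $x'$.

This kernel $P(x,x')$ preserves the selected set. It is also symmetric. Indeed, it is obtained by adding uniform fractional parts to the counts, resampling uniformly within the same ordering, and rounding down. Since the order is preserved,
$$d:=\|x-x'\|_1=\sum_{t_j<t\le t_{j+1}}|F_t(x)-F_t(x')|.$$

Condition on the selected set and on all other counts. By eligibility, $\log\pi$ is $C_1\beta$-Lipschitz on $I_j^s$ for a constant $C_1$. We claim that $d\asymp1/\beta$ with conditional probability $\gtrsim1$.

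The sum of the new counts is independent of the old ones and has variance $\asymp\ell_j^2s$. Its fourth central moment is $O(\ell_j^4s^2)$. By Paley–Zygmund, it differs from the old sum by $\gtrsim1/\beta$ with probability $\gtrsim1$. By Markov's inequality, the claim follows once we show that $\mathbb Ed\lesssim1/\beta$.

Symmetrize the conditional law of the old counts, and let $\omega$ be its density with respect to the uniform law on $I_j^s$. Then $\log\omega$ is $C_1\beta$-Lipschitz for the $L_1$-distance between sorted vectors. Let $D(z)$ be the expected distance, in this sense, from $z$ to a uniform vector. Since $\omega$ has mean $1$, Jensen's inequality gives $\omega(z)\le e^{C_1\beta D(z)}$.

For uniform $z$, the tail counts are binomial, so $\mathbb ED\le\ell_j\sqrt s$. Changing one coordinate changes $D$ by at most $\ell_j$. By McDiarmid's inequality, $\beta D$ is sub-Gaussian with bounded mean and parameter. Hence $\mathbb Ed\le\mathbb E[De^{C_1\beta D}]\lesssim1/\beta$, which proves the claim.

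*Step 4: summing over blocks.* Let $L_j(x)$ be the expected error of $\mathcal M(x)$ in the tail counts at levels $t_j<t\le t_{j+1}$. Privacy and the triangle inequality give $L_j(x)+L_j(x')\ge de^{-\varepsilon d}$. Using the symmetry of $P$, the claim and (11),
$$2\,\mathbb E_\pi L_j\ge\sum_{x,x'}\min\{\pi(x),\pi(x')\}P(x,x')\,de^{-\varepsilon d}\ge\sum_{x,x'}\pi(x)P(x,x')\,de^{-(C_1+2)\beta d}\gtrsim\sum_{t\in B_j}\varphi(r_t).$$
The ranges $(t_j,t_{j+1}]$ are disjoint. Summing over $j$ and applying Step 1 gives (10). ∎

**Proof of Theorem 3.** *Part 1.* Let $\kappa=1$. By Proposition 3, we need only show that $\sum_t\varphi(\rho_t)\lesssim\sqrt{N/\beta}$.

The function $\varphi^*(z)=\sup_{y\ge0}(\varphi(y)-zy)$ is non-increasing and vanishes for $z\ge1/\beta$. From $\varphi(y)\le\min\{1/\beta,\,(y/\beta)^{1/3}+(y^2/\beta)^{1/3}\}$ we get
$$\varphi^*(z)\lesssim(\beta z)^{-1/2}+\beta^{-1}\min\{1,z^{-2}\}.$$
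So $\int_0^\infty\varphi^*\lesssim1/\beta$. For every $\zeta>0$,
$$\sum_t\varphi(\rho_t)\le\zeta\sum_tt\rho_t+\sum_t\varphi^*(\zeta t)\lesssim\zeta N+\frac1{\zeta\beta}.$$
Choose $\zeta=(N\beta)^{-1/2}$. If $N\ge\varepsilon^{-6}$, the additive term is absorbed because
$$\varepsilon^{-3}\log N\le\sqrt{N/\varepsilon}\cdot N^{-1/12}\log N.\tag{12}$$

*Part 2.* Let $k=\lfloor\sqrt{\varepsilon N}\rfloor$ and $p_i=2i/(k(k+1))$ for $1\le i\le k$. Let $\rho'_t$ be the contribution of the records $i>k/2$ to $\rho_t$. Their counts have variance $\gtrsim\sqrt{N/\varepsilon}\ge\varepsilon^{-2}$, so their atoms are $O(\varepsilon)$ by Lemma 3.

The function $q\mapsto\binom Ntq^t(1-q)^{N-t}$ is unimodal with integral $1/(N+1)$, and the $p_i$ are at least $1/(\varepsilon N)$ apart. Comparing the sum with the integral gives $\rho'_t\lesssim\varepsilon$. Therefore
$$\Phi(p)\gtrsim\sum_t\rho'_t/\varepsilon\gtrsim k/\varepsilon\gtrsim\sqrt{N/\varepsilon}.$$
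Theorem 4 and (12) give the claim when $C$ is large enough. ∎

## 7. Concluding remarks

The constant $C_\eta$ in Theorem 1 grows as $\eta\to0$, so the two bounds need not match for inputs that bend almost exactly at the critical rate $\beta$. We have not shown that the threshold $\varepsilon^{-6}$ in Theorem 3, or the additive terms in Theorem 4, are best possible. All results concern the exact output distributions of Definition 1, and we make no claim about running times.
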